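# Minimal-energy de-icing of a one-dimensional road: a finite bang-bang principle under a state constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cheapest way to keep the surface of a road above a given temperature, in a one-dimensional model with a heater under the top layer and a Stefan–Boltzmann boundary condition. The cost is the energy, without regularization, and the weather is piecewise analytic in time. If the road is insulated below the heater, then for every power bound above the feasibility threshold the optimal control is unique and switches finitely many times between zero and full power. Without a power bound it is a finite sum of Dirac masses. In both cases the surface touches the threshold only finitely many times. The same holds over a layered ground if the second layer is thermally thicker than the first, the surface heat exchange exceeds a constant determined by the ground, and the power bound is large or absent. The conclusion fails for some $C^\infty$ weather.

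**Keywords:** Optimal control, State constraint, Bang-bang principle, Chattering, Zero number, Road heating

# 1 Introduction

## 1.1 Context

The design of a heated pavement starts from the least energy that keeps it free of ice during a given winter. This was formulated as an optimal control problem by Bernardin and Münch [1] for a buried source in one dimension, and by Bernardin, Lemoine and Münch [2] for a circulating fluid in two dimensions. The analysis in [2] requires a regularizing term. The controls computed there become sparse and large when that term is removed, and two-valued controls are proposed for further study.

What does the true minimizer look like? One might expect a thermostat, which supplies just enough heat to hold the surface at the threshold during cold spells. Under the assumptions below, this is not optimal on any time interval. Two-valued controls are exactly optimal, and finitely many switchings suffice.

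## 1.2 The layered diffusion model

We use the one-dimensional model, with the heater at the bottom of the top layer. Depth and time are rescaled so that all diffusivities equal $1$ and the layers have endpoints $0<x_1=1<x_2<\dots<x_m=H$. The temperature solves

$$
\begin{cases}
k\theta_t-(k\theta_x)_x=q(t)\,\delta_1 &\text{in }(0,T)\times(0,H),\\
\theta_x(t,0)=F(t,\theta(t,0)),\quad \theta_x(t,H)=0,\quad \theta(0,\cdot)=\theta_0,
\end{cases}\tag{1}
$$

where

$$F(t,\theta)=\sigma\varepsilon(t)\theta^4+f_2(t)\theta-f_1(t).$$

The effusivity $k>0$ is constant in each layer and equals $1$ in $(0,1)$. We write $\vartheta=\theta(\cdot,0)$ for the surface temperature and $\underline\theta>0$ for the threshold. We assume

$$\theta_0\in H^1(0,H),\quad\theta_0\ge0,\quad\theta_0(0)>\underline\theta,\quad\sigma>0,\quad\inf\varepsilon>0,\quad f_1,f_2\ge0.$$

The weather $(\varepsilon,f_1,f_2)$ is *piecewise analytic*: $[0,T]$ splits into finitely many intervals, on each of which it agrees with a function analytic near the closure. Jumps are allowed. Any piecewise polynomial interpolation of hourly records with these signs qualifies.

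We consider two configurations.

**(I) Insulated underside.** Here $H=1$, the source means $\theta_x(t,1)=q$, and we set $\kappa=0$.

**(II) Layered ground.** Here $x_2>2$, $\kappa$ is the value of $k$ in $(1,x_2)$, and

$$\inf_t\,\big(f_2(t)+4\sigma\varepsilon(t)\underline\theta^3\big)>\kappa\beta.\tag{2}$$

The constant $\beta$ is the supremum of $p_x(t,2)$ over solutions of $kp_t=(kp_x)_x$ in $(1,H)$ with zero initial value, $p_x(t,H)=0$ and $0\le p(t,1)\le1$. It is finite and depends only on the ground.

For the road of [2] one has $x_2\approx2.48$ and $\kappa\approx0.74$. As an indication, a homogeneous half-space has $\beta=\sqrt{2/(\pi e)}$. With that value, (2) asks for a total exchange coefficient above about $14\ \mathrm{W\,m^{-2}K^{-1}}$.

## 1.3 The optimal control problem

For $Q\in(0,\infty)$, let $\mathcal U_Q$ be the set of measurable $q$ with $0\le q\le Q$. Let $\mathcal U_\infty$ be the set of finite nonnegative measures on $[0,T]$. The problem is

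$$\min\Big\{\int_{[0,T]}dq\ :\ q\in\mathcal U_Q,\ \ \vartheta\ge\underline\theta\text{ on }[0,T]\Big\}.\tag{3}$$

Let $Q_{\min}$ be the infimum of the constant powers for which $\vartheta>\underline\theta$ on $[0,T]$. It is finite, and (3) is infeasible for $Q<Q_{\min}$.

**Theorem 1.** *Assume that the weather is piecewise analytic and that (I) or (II) holds. There is $Q_0<\infty$, equal to $Q_{\min}$ in case (I), such that for every $Q\in(Q_0,\infty]$ problem (3) has a unique solution $q$. Moreover:*

- *the contact set $\{t:\vartheta(t)=\underline\theta\}$ is finite;*
- *if $Q<\infty$, then $q$ takes only the values $0$ and $Q$, and has finitely many switchings;*
- *if $Q=\infty$, then $q$ is a finite sum of Dirac masses.*

Section 2 studies the direct problem and constructs oscillating comparison solutions. Section 3 proves Theorem 1. At an accumulation point of contact times, suitably normalized versions of the state and the adjoint state would both vanish in the top layer. We compare each with a solution whose frequency accelerates at an arbitrary rate $\gamma$, and count sign changes. After averaging over the phase, the unknown switching pattern cancels between the two counts and leaves an upper bound on $\gamma$, which is absurd. Section 4 gives the counterexample for smooth weather.

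Earlier switching theorems for the heat equation concern terminal observation without state constraints [3, 4, 5]. They rest on the time analyticity of the adjoint state, and switchings can still accumulate at the final time [6]. A state constraint puts a measure in the adjoint equation [8], and this analyticity is lost. The generalized bang-bang principle [7] then says that at almost every time the control is extremal *or* the state constraint is active. It excludes neither boundary arcs nor chattering, and both occur for ordinary differential equations [10, 11]. Countable sums of Dirac masses appear as minimal-time controls in [9]. To our knowledge, no finiteness result for (3) was available, even with a linear boundary condition.

The zero-counting technique goes back to Sturm; see [12, 13]. We also borrow two ideas: comparison with special solutions to exclude singularities [14], and integer-valued Lyapunov functions for feedback loops [15].

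# 2 Analysis of the boundary value problems

## 2.1 Well-posedness

Let $G(t,x,x')$ be the Neumann heat kernel of (1). Put $G_0=G(\cdot,0,0)$ and $G_1=G(\cdot,0,1)$, extended by zero to $t\le0$. For bounded $h\ge0$, let $G^h$ be the Green function for the condition $\theta_x=h\theta$ at $x=0$; it satisfies $0<G^h\le G$. Solving layer by layer gives the Laplace transforms

$$\widehat G_0=s^{-1/2}\big(1+O(e^{-2\sqrt s})\big),\qquad\widehat G_1=O(e^{-\sqrt s})\qquad(\operatorname{Re}s=1).$$

Hence $G_1$ is smooth on $\mathbb R$ and $\sqrt t\,G_0$ is smooth on $[0,\infty)$. Solutions are understood through Duhamel's formula, so that (1) amounts to

$$\vartheta=\vartheta_{\rm free}+G_1*q-G_0*F(\cdot,\vartheta),\tag{4}$$

where $\vartheta_{\rm free}$ is the trace of the Neumann evolution of $\theta_0$.

**Lemma 1.** *For $q\in\mathcal U_\infty$, (1) has a unique nonnegative solution. The map $q\mapsto\vartheta\in C[0,T]$ is nondecreasing, concave and sequentially weak-\* continuous. Its derivative is*

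$$\dot q\mapsto\int G^{h^*}(t,0;s,1)\,\dot q(ds),\qquad h^*=\partial_\theta F(\cdot,\vartheta).$$

*Moreover $Q_{\min}<\infty$.*

*Proof.* As in [2], replace $\theta^4$ by $|\theta|^3\theta$. A contraction gives a local solution of (4). Representing it with $G^h$, for $h=\sigma\varepsilon|\vartheta|^3+f_2$, gives $\theta\ge0$ and $\vartheta\le\vartheta_{\rm free}+G_1*q+G_0*f_1$. So it is global.

Differences of solutions solve linear Robin problems, which gives strict monotonicity after the controls first differ. If $q=\lambda q_1+(1-\lambda)q_2$, then $\theta-\lambda\theta_1-(1-\lambda)\theta_2$ solves a linear Robin problem with the surface source

$$\sigma\varepsilon\big[\lambda\vartheta_1^4+(1-\lambda)\vartheta_2^4-(\lambda\vartheta_1+(1-\lambda)\vartheta_2)^4\big]\ge0.\tag{5}$$

This gives concavity. Continuity and differentiability follow from (4), Gronwall's lemma and the implicit function theorem.

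Finally, choose $\tau,\eta>0$ such that $\vartheta\ge\underline\theta+\eta$ on $[0,\tau]$ for $q=0$, hence for every $q$. Let $\theta^D$ have zero initial value, a constant source $A$, and Dirichlet value $\underline\theta+\eta$ at $x=0$. Then $\theta^D\le\theta$ up to time $\tau$. By Hopf's lemma, $\theta^D_x(t,0)\ge F(t,\underline\theta+\eta)$ on $[\tau,T]$ for large $A$. Thus $\theta^D$ is a subsolution there, and $\vartheta\ge\underline\theta+\eta$. $\square$

## 2.2 Regularity of the surface temperature

Let $\mathcal G$ be the class of smooth functions satisfying

$$|f^{(n)}|\le C\,B^n(2n)!\qquad(n\ge0)$$

on each compact interval, for every $B>2$, with $C$ depending on $B$ and on the interval. For compactly supported $f$, this is equivalent to $\hat f(\xi)=O(e^{-b\sqrt{|\xi|/2}})$ for every $b<1$.

The class $\mathcal G$ is an algebra containing analytic functions and cutoff functions. It is stable under entire functions, and under division by $t$ when $f(0)=0$. It contains the convolution of a finite measure with any kernel whose Laplace transform is $O(|s|e^{-\sqrt s})$. A function is *flat* at a point if its Taylor series there is zero.

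The series

$$\sum_{n\ge0}\Big(A^{(n)}(t)\frac{x^{2n}}{(2n)!}+B^{(n)}(t)\frac{x^{2n+1}}{(2n+1)!}\Big)\tag{6}$$

solves the heat equation with Cauchy data $(A,B)$ at $x=0$; see [16]. It converges for all $x$ if the data are analytic, and for $|x|<1/\sqrt2$ if they belong to $\mathcal G$.

**Lemma 2.** *The function $\vartheta$ belongs to $\mathcal G$ in the interior of each analytic piece of the weather.*

*Proof.* We use the scaling parameter trick of [17]. Translate the left end of the piece to $0$ and fix $t'>0$ inside it. The contributions to (4) of $\theta_0$ and of earlier values of $F$ form a function $R$. It is holomorphic in a sector around the positive axis and continuous at its vertex. With $g=G_1*q\in\mathcal G$, the function $\vartheta_\lambda=\vartheta(\lambda\,\cdot)\in C[0,t']$ solves

$$\vartheta_\lambda(t)=g(\lambda t)+R(\lambda t)-\int_0^t\lambda G_0(\lambda(t-s))F(\lambda s,\vartheta_\lambda(s))\,ds.$$

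Since $|G_0(t)|\le G_0(\operatorname{Re}t)$, the last two terms are holomorphic in $(\lambda,\vartheta_\lambda)$ near $\lambda=1$. The linearized equation is of Volterra type. Hence $\vartheta_\lambda=\Psi(X(\lambda))$, with $\Psi$ holomorphic and $X(\lambda)=(\lambda,g(\lambda\,\cdot))$.

The Taylor coefficients of $X$ at $1$ satisfy $\|X_n\|\le C_B(4Bt')^nn!$ for every $B>2$. So the Borel series

$$\Phi(\zeta)=\sum_{n\ge1}\|X_n\|\,\zeta^{n-1}/(n-1)!$$

converges for $0<\zeta<1/(8t')$. The Borel transform turns products into convolutions. The corresponding series for $\Psi\circ X$ is therefore bounded by $\sum_jC^j\Phi(\zeta)^j\zeta^{j-1}/(j-1)!<\infty$. It follows that $|t^n\vartheta^{(n)}(t)|\le C_B(Bt')^n(2n)!$ on $[0,t']$ for every $B>2$. Take $t$ close to $t'$ and use a finite covering. $\square$

**Lemma 3.** *Let $t_*\in(0,T]$ be an accumulation point of $\{\vartheta=\underline\theta\}$. Let $\vartheta^-$ be the surface temperature obtained by continuing the weather analytically from the left of $t_*$. Then $\vartheta^--\underline\theta$ is flat at $t_*$.*

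*Proof.* Translate $t_*$ to $0$. By Lemma 2, $\vartheta^-$ is smooth near $0$. For accumulation from the left, Rolle's theorem applies. Otherwise let $F^-$ be the continued nonlinearity. For $t>0$, the difference $e=\vartheta-\vartheta^-$ satisfies

$$e(t)=-\int_0^tG_0(t-s)\big[F(s,\vartheta^-+e)-F^-(s,\vartheta^-)\big]ds.$$

The equation for $e(\rho^2\cdot)\in C[0,1]$ depends smoothly on $\rho\ge0$ and reads $e=0$ at $\rho=0$. So $\vartheta(\rho^2)$ is smooth in $\rho$, and the accumulation gives $\vartheta-\underline\theta=O(t^\infty)$.

The bracket is thus a smooth function plus $O(t^\infty)$. A first nonzero Taylor coefficient of order $j$ would give $e\sim ct^{j+1/2}$ with $c\ne0$. But $e=\underline\theta-\vartheta^-+O(t^\infty)$ has an expansion in integer powers. Hence $e=O(t^\infty)$. $\square$

## 2.3 Sign changes

Consider, on $[t_0,t_1]\times[0,1]$ and with smooth $h_0,h_1\ge0$, the linear problem

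$$U_t=U_{xx},\qquad U_x=h_0U\ \text{ at }x=0,\qquad U_x+h_1U=f\ \text{ at }x=1.\tag{7}$$

We call $f$ the *input* and $U(\cdot,0)$ the *output*. Let $S$ denote the number of sign changes on an open interval. For a measure, this is the least number of cuts into intervals, possibly single points, on which it has one sign.

**Lemma 4.** *If $U(t_0,\cdot)$ is continuous and $f$ is a finite measure on $(t_0,t_1)$, then*

$$S(U(\cdot,0))+S(U(t_1,\cdot))\le S(U(t_0,\cdot))+S(f)+1.$$

*Proof.* Approximate $f$ weakly-\* by smooth functions with no more sign changes. The solutions converge pointwise for $x<1$, so we may assume $f$ smooth. The function $W=e^{-4t-(x-1/2)^2}U$ can have a positive maximum only on the initial side, or at $x=1$ where $f>0$.

Let $W>0$ at a point of time $t$. Apply this to the component of $\{W>0\}$ in $[t_0,t]\times[0,1]$ containing the point. We obtain a path in $\{W>0\}$ to a point of the initial or input side where the datum is positive. The same holds for negative values.

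Now take points of alternating signs along the output side followed by the final side. Paths of opposite signs are disjoint. By the Jordan curve theorem, their endpoints occur in the same order along the initial side followed by the input side. $\square$

**Lemma 5.** *Let $H'\in\{1,H\}$ and let $ku_t-(ku_x)_x=f\delta_1$ in $(t_-,0)\times(0,H')$. Assume $u_x=hu$ at $x=0$ with $h$ bounded, $u_x=0$ at $H'$, $y=u(\cdot,0)\ge0$, and $u(0,\cdot)=0$. If $f\ge0$, or if $H'=1$ and $f\le0$, then $y\equiv0$.*

*Proof.* Let $(k\phi')'+r^2k\phi=0$, with $\phi(H')=1$ and $\phi'(H')=0$. Testing against $e^{r^2t}\phi$ gives

$$\phi(1)\int e^{r^2t}f(dt)+\int e^{r^2t}\big(\phi'(0)-h\phi(0)\big)y\,dt=O(e^{r^2t_-}).$$

The function $\phi$ is bounded uniformly in $r$. Both $\phi(1)$ and $\phi'(0)/r$ are almost periodic in $r$ and positive for small $r>0$. So both are bounded below by a positive constant along a sequence $r\to\infty$. If $f\ge0$, then $\int e^{r^2t}y\,dt=O(e^{r^2t_-})$ along this sequence, which forces $y=0$. If $H'=1$ and $f\le0$, use $r\in3\pi/2+2\pi\mathbb N$. $\square$

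## 2.4 Oscillating comparison solutions

Fix $\gamma\ne0$ and an interval $I=[t_0,t_1]$ of length less than $1$, with $t_0<0<t_1$. We require $|\gamma t|\le\delta_0/2$ on $I$, where $\delta_0\le10^{-4}$ is an absolute constant chosen below. For large $\omega$, set

$$\Gamma(t)=\frac{t}{1-\gamma t},\quad\varphi=\omega\Gamma,\quad\ell=\sqrt{\omega/2},\quad\bar r=\frac{\sqrt{i\omega}}{1-\gamma t},\quad\varsigma^2=\frac{\gamma}{2(1-\gamma t)}.$$

Note that $\operatorname{Im}\bar r=\ell(1+\gamma\Gamma)$. Constants in $O(\cdot)$ are independent of $\omega$ and of the phase $\alpha\in\mathbb R/2\pi\mathbb Z$. *Negligible* means $O(e^{-1.005\ell})$.

Let $h_0,h_1,a\in\mathcal G$ near $I$, with $h_0\equiv0$ or $h_1\equiv0$. Let $Q\in(0,\infty]$ and $d=a/Q$. Define

$$\Pi=\sum_{j\ne0}g_je^{ij(\varphi+\alpha)},\qquad g_j=\frac{Q\sin(j\pi d)}{j\pi}\ \ (Q<\infty),\qquad g_j=a\ \ (Q=\infty).$$

The *nodes* $s_j$ are the solutions of $\varphi+\alpha+\pi d\in2\pi\mathbb Z$. Their spacing lies between $6/\omega$ and $7/\omega$. Where $0<a<Q<\infty$, the function $a+\Pi$ equals $Q$ on the *on-intervals* $|\varphi+\alpha-2\pi j|<\pi d$, and $0$ on the complementary *off-intervals*. For $Q=\infty$, it is the measure $\sum_j2\pi(a/\varphi')\delta_{s_j}$. We assume that $g:=g_1$ is $t^\nu$ times a function without zeros on $I$.

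Finally, fix $\chi,\chi_1,\lambda,D\in\mathcal G$. The functions $\chi,\chi_1$ take values in $[0,1]$ and have compact support in $(t_0,t_1)$. We assume $\chi+\lambda>0$ on a compact interval $J\subset I$ containing $\operatorname{supp}\chi_1$. Let $\delta$ be a fixed negative power of $\omega$.

**Proposition 1.** *For large $\omega$ there are a complex function $V$, independent of $\alpha$, and real solutions $v=v_\alpha$ of (7) with the following properties.*

*(a) The input of $v$ is*

$$f=\chi\Pi+2\lambda g\cos(\varphi+\alpha)+\rho1_{\{\chi<1/2\}}+\sum_j\pi_j,\qquad\|\rho\|_{C^2}\le e^{-0.97\ell}.$$

*The sum runs over nodes with $\chi(s_j)>0.45$, and each $\pi_j$ has mass at most $e^{-0.9\ell}$. It is an atom at $s_j$ if $Q=\infty$, and a displacement of the jump of $\chi\Pi$ at $s_j$ otherwise.*

*(b) Write $Y=V(\cdot,0)=|Y|e^{i\psi}$. On $J$,*

$$v(t,0)=2|Y|\big[\cos(\psi+\alpha)-(1-\delta)\chi_1\cos\pi D+O(\delta/\omega)\big].$$

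*Here $\psi=(\omega-\gamma\ell)\Gamma+\mathrm{const}+\psi_1+\psi_2$. The variation of $\psi_1$ is at most $\nu\pi$, and $\psi_1'=O(\sqrt\omega)$, $\psi_2=O(\omega^{-1/2})$, $\psi_2'=O(1)$.*

*(c) We have $v=2\operatorname{Re}(e^{i\alpha}V)$ at $t_0$. If $h_1\equiv0$, this also holds at $t_1$ up to a negligible error. At $t_0$ and $t_1$, the functions $\bar rV$ and $V_x$ equal, with the signs $+$ and $-$ respectively,*

$$e^{i\varphi-\bar r(1-x)+\varsigma^2(1-x)^2/2}\big[(\chi+\lambda)g\,(1\pm e^{-2\bar rx})+O(\omega^{-1/2})\big].\tag{8}$$

*Proof.* **Step 1: the input kernel.** Let $K(t,x;s)$ be the response of (7) to the input $\delta_s$. We claim that the functions $K(t,0;\cdot)$ form a bounded family in $\mathcal G$ on $(t_0,t_1)$, and so do the functions $K(t_1,x;\cdot)$ if $h_1\equiv0$.

Here $G$ is the Neumann kernel of $(0,1)$. If $h_1\equiv0$, then

$$K(t,x;s)=G(t-s,x,1)-\int G^{h_0}(t,x;s',0)h_0(s')G_1(s'-s)\,ds',$$

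and the claim follows from $G_1\in\mathcal G$. If $h_0\equiv0$, then

$$K(t,0;s)=G_1(t-s)-\int K(t,0;s')h_1(s')G(s'-s,1,1)\,ds'.$$

Extend $h_1$ with compact support and multiply by $e^{-A(t-s)}$. In the Banach algebra with norm $\int|\hat f|e^{b\sqrt{|\xi|/2}}d\xi$, the integral operator then has norm $O(A^{-1/2})$. A Neumann series proves the claim for each $b<1$.

**Step 2: solutions of fixed frequency.** Extend $h_0$, $h_1$ and $\tilde g=(1-\gamma t)^{1/2}(\chi+\lambda)g/t^\nu$ to $2\pi$-periodic functions in $\mathcal G$. For $|r-\sqrt{i\omega}|\le2\delta_0\sqrt\omega$ and $|n|\le0.99\omega$, put $r_n=\sqrt{r^2+in}$. If $\delta_0$ is small, then

$$\operatorname{Re}r_n\ge c\sqrt\omega,\qquad|\operatorname{Re}(r-r_n)|\le0.95\sqrt{|n|/2}.$$

Indeed $r-r_n=-in/(r+r_n)$, and at $r=\sqrt{i\omega}$ the second bound holds with the constant $1/1.1$. Set

$$R(r;t,x)=\sum_{|n|\le0.99\omega}e^{int}\big(A_ne^{-r_n(1-x)}+B_ne^{-r_nx}\big),$$

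so that $R_t+r^2R=R_{xx}$. Write $A_n'=e^{-r_n}A_n$ and $B'_n=e^{-r_n}B_n$. We impose the boundary conditions, with input $\tilde g$, on the retained modes:

$$r_n(A_n-B_n')+[\hat h_1*(A+B')]_n=\hat{\tilde g}_n,\qquad r_n(A_n'-B_n)=[\hat h_0*(A'+B)]_n.$$

The norms $\|A\|_b=\sum|A_n|e^{b\sqrt{|n|/2}}$ are submultiplicative. A Neumann series gives a solution, holomorphic in $r$, with $\|A-\hat{\tilde g}/r\|_{0.99}=O(\omega^{-1})$. Since $\|A'\|_{0.04}\le|e^{-r}|\,\|A\|_{0.99}$, the second equation gives $\|B-A'\|_{0.04}=O(|e^{-r}|/\omega)$.

The discarded modes leave a negligible error in the condition at $x=0$. At $x=1$ they leave an error $O(e^{-0.98\ell})$ in $C^2$. Using also $r-r_n=O(|n|/\sqrt\omega)$, we find that $rR$ and $R_x$ equal

$$e^{-r(1-x)}\big[\tilde g(t)(1\pm e^{-2rx})+O(\omega^{-1/2})\big].\tag{9}$$

Each time derivative of the remainder obeys the same bound.

The operator $t+(2r)^{-1}\partial_r$ preserves the equation and multiplies the input by $t$. Let $\tilde R$ be the result of applying it $\nu$ times to $R$. By Cauchy's estimates, the boundary errors keep their size on the disc of half the radius. At $t_0$ and $t_1$, (9) holds for $\tilde R$ with $t^\nu\tilde g$ in place of $\tilde g$.

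At $x=0$, this operator acts on $re^rR$ as $\zeta+(2r)^{-1}\partial_r-(2r^2)^{-1}$, where $\zeta=t-1/(2r)$. We have $|\zeta|\ge c\omega^{-1/2}$, while the last two terms cost $O(\omega^{-1})$. Hence

$$\tilde R(r;t,0)=r^{-1}e^{-r}\zeta^\nu(2\tilde g+E),\qquad\partial_t^nE=O(\omega^{(n-1)/2}).\tag{10}$$

**Step 3: accelerating the frequency.** Let $\mathsf n$ be the standard Gaussian density. We use a truncated form of the Appell transform [19]:

$$V(t,x)=\frac{e^{i\varphi}}{\sqrt{1-\gamma t}}\int_{|\eta|\le\omega^{1/3}}\tilde R(\bar r+\varsigma\eta;t,x)\,\mathsf n(\eta)\,d\eta.$$

We have $i\varphi'=\bar r^2$, $\bar r'=2\varsigma^2\bar r$ and $\varsigma'=\varsigma^3$. Consequently the integrand for $V_t-V_{xx}$ is

$$\partial_\eta\big[(2\varsigma\bar r+\varsigma^2\eta)\tilde R\,\mathsf n\big],$$

and $V_t-V_{xx}$ is negligible. The input of $V$ is $(\chi+\lambda)ge^{i\varphi}$, up to $O(\omega^2e^{-0.98\ell})$ in $C^2$. Integrating (9) gives (8), and integrating (10) gives

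$$Y=\bar r^{-1}e^{i\varphi-\bar r+\varsigma^2/2}\Big(t-\frac1{2\bar r}\Big)^\nu\Big[\frac{2(\chi+\lambda)g}{t^\nu}+\tilde E\Big],\qquad\partial_t^n\tilde E=O(\omega^{(n-1)/2}).$$

The function $t-1/(2\bar r)$ is affine in $t$, so its argument varies by at most $\pi$. This proves the assertions on $\psi$. On $J$ we also obtain

$$e^{-1.001\ell}\le|Y|\le e^{-0.999\ell},\qquad\big|\partial_t^n|Y|\big|\le C_n\omega^{n/2}|Y|.\tag{11}$$

**Step 4: the mean value of the output.** Let $\Lambda=10^{-4}\omega$. Choose a real function $\Phi$ whose Fourier transform is Gevrey of order $5/4$, supported in $[-1,1]$, and equal to $1$ near $0$. The Paley–Wiener and Cauchy estimates give $|\Phi^{(n)}(s)|\le C2^ne^{-|s|^{3/4}}$. Put

$$m_0=-2(1-\delta)\chi_1|Y|\cos\pi D,\qquad m=\Lambda\Phi(\Lambda\,\cdot)*m_0,\qquad m^*=\Lambda e^{-|\Lambda\,\cdot|^{3/4}}*|m_0|.$$

By (11), $|Y(t')|\le e^{C\sqrt\omega|t-t'|}|Y(t)|$ on $J$. The moments of $\Phi$ of positive order vanish. Taylor's formula thus gives $m-m_0=O(\omega^{-n}|Y|)$ on $J$, for every $n$.

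Let $h^\Lambda$ be the Fourier series of $h_0$ truncated at $\Lambda$. Let $M$ be the series (6) with data $(m,h^\Lambda m)$. The $n$-th derivatives of these data are at most $C(3\Lambda)^nm^*$. So $M$ and any fixed derivative of $M$ are bounded by a power of $\omega$ times $e^{\sqrt{3\Lambda}}m^*$.

It follows that $M$ is negligible at $t_0$ and $t_1$, and that its input is $O(e^{-0.972\ell})$ in $C^2$. Its boundary error $(h_0-h^\Lambda)m$ at $x=0$ is $O(e^{-1.008\ell})$.

Thus $\tilde v=2\operatorname{Re}(e^{i\alpha}V)+M$ solves (7), up to negligible errors, with input $2(\chi+\lambda)g\cos(\varphi+\alpha)+\rho$, where $\|\rho\|_{C^2}\le e^{-0.97\ell}$.

**Step 5: moving $\rho$ to the nodes.** Let $n=\lfloor\ell/20\rfloor$. For $s\in\{\chi\ge1/2\}$, replace $\delta_s$ by Lagrange interpolation at the $n$ nodes following $s$. The sum of the absolute weights is at most $(7/3)^n$. For the kernels of Step 1, the interpolation error is at most

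$$C3^n(2n)!\,(7/\omega)^n\le C(84n^2/\omega)^n\le Ce^{-0.1\ell}.$$

Integrating against $\rho(s)\,ds$ replaces $\rho1_{\{\chi\ge1/2\}}$ by atoms of mass $O(e^{-0.92\ell})$, with a negligible change of response. If $Q<\infty$, replace each atom by a displacement of the jump having the same mass. The further error is $O(e^{-1.8\ell})$. This defines the $\pi_j$.

**Step 6: higher harmonics.** Let $v$ solve (7) with the input in (a) and the initial value in (c). It remains to show that

$$\sum_{|j|\ge2}\Big|\int K\chi g_je^{ij\varphi}\,ds\Big|$$

is negligible for the kernels of Step 1. Use the identity

$$\partial_t^n\big[(1-\gamma t)^{n-1}e^{i\Omega\Gamma}\big]=(i\Omega)^n(1-\gamma t)^{-n-1}e^{i\Omega\Gamma}.$$

For fixed $j$, integration by parts and Leibniz's rule bound the $j$-th integral by $C_j(2n)!\,(2.2/|j|\omega)^n$. Optimizing in $n$ gives $O(e^{-1.3\ell})$.

For a bound uniform in $j$, write the sine as two exponentials and take $(\varphi\pm\pi d)/\omega$ as the new variable. Gevrey classes are stable under composition and inversion [18]. The integral is therefore at most $Ce^{-c\sqrt{|j|\omega}}$, with $c>0$ independent of $j$ and $\omega$. This handles all $|j|$ beyond a fixed index.

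Hence $v-\tilde v$ is negligible at $x=0$, and also at $t=t_1$ if $h_1\equiv0$. Together with (11), this proves (b) and (c). $\square$

# 3 Analysis of the optimal control problem

## 3.1 A local non-extinction theorem

The optimality conditions will be reduced to the following system on $(t_-,0)\times(0,1)$:

$$
\begin{cases}
u_t=u_{xx},& u_x=hu\ \text{ at }x=0,& u_x=q-a\ \text{ at }x=1,\\
-w_t=w_{xx},& -w_x+h^*w=\mu-a^*\ \text{ at }x=0,& w_x=0\ \text{ at }x=1.
\end{cases}\tag{12}
$$

Here $q$ and $\mu$ are finite nonnegative measures, and $\mu$ may have an atom at $0$. Put $y=u(\cdot,0)$ and $z=w(\cdot,1)$, with zero sets $Z$ and $\Sigma$. The complementarity conditions are

$$
\begin{gathered}
y\ge0,\qquad\mu=0\text{ on }\{y>0\},\qquad q=0\text{ on }\{z<0\},\\
q\le Q\text{ and }q=Q\text{ on }\{z>0\}\ \text{ if }Q<\infty,\qquad z\le0\ \text{ if }Q=\infty.
\end{gathered}\tag{13}
$$

**Theorem 2.** *Let $h,h^*,a,a^*\in\mathcal G$ near $[t_-,0]$, with $h,h^*,a^*>0$. Assume that $0<a<Q$ on $[t_-,0)$, that $a$ is not flat at $0$, and that $Q-a$ is not flat at $0$ if $Q<\infty$. Assume (12) and (13), and that $Z$ and $\Sigma$ are locally finite in $[t_-,0)$. If $u(0^-,\cdot)=0$ on $(0,1)$, then $\Sigma$ is infinite and $w(0^+,\cdot)\not\equiv0$.*

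*Proof.* Let $d=a/Q$, and let $\nu$ be the order at $0$ of the function $g$ of Section 2.4. Throughout, $C_0$ denotes constants depending only on $\nu$.

**Step 1: a bound on the difference of zero numbers.** Call $t\notin Z\cup\Sigma$ *regular* if all zeros of $u(t,\cdot)$ and $w(t,\cdot)$ in $[0,1]$ are simple.

We use Angenent's theorem [13]: a solution of the heat equation that does not vanish on the lateral boundary has multiple zeros only at a discrete set of times. Outside $Z\cup\Sigma$, the outputs and inputs in (12) are nonzero. So zeros near the input end are simple, and the theorem applies locally in time on the rest of the interval. Regular times are therefore dense, and we may assume that $t_-$ is regular.

Write $n_u(t)=S(u(t,\cdot))$ and $n_w(t)=S(w(t,\cdot))$. Let $t_0\in(t_-,0)$ be regular. On $(t_-,t_0)$, let $n_Z=2\#Z$. Let $n_\Sigma=S(z)$ if $Q<\infty$, and $n_\Sigma=2\#\Sigma$ if $Q=\infty$. The two inputs have at most $n_\Sigma$ and $n_Z$ sign changes.

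Subtract from $u$, and add to $w$, small positive solutions with zero input. The outputs then have at least $n_Z$ and $n_\Sigma$ sign changes. Lemma 4, applied forward and backward in time, gives

$$n_u(t_0)+n_Z\le n_u(t_-)+n_\Sigma+3,\qquad n_w(t_-)+n_\Sigma\le n_w(t_0)+n_Z+3.$$

Hence

$$n_u(t_0)-n_w(t_0)\le n_u(t_-)+6.\tag{14}$$

**Step 2: choice of the comparison solutions.** Fix $\gamma>0$. Choose a regular $t_0$ and $t_1>0$ so close to $0$ that Section 2.4 applies. Choose $\tau>0$ such that $[t_0,t_0+2\tau]\subset[t_0,0)$ misses $Z\cup\Sigma$. The cutoffs are as follows:

- $\chi=1$ on $[t_0+\tau,t_1/2]$, and $\chi'\ne0$ wherever $0<\chi<1$;
- $\lambda=0$ for $t\le0$, and $\lambda=(1-\chi)/4$ for $t\ge0$;
- $\chi_1=1$ on $[t_0+2\tau,0]$, with support in $(t_0+\tau,t_1)$.

Put $J=[t_0+\tau,t_1]$, $\delta'=\omega^{-\nu-2}$ and $\delta=\delta'^3$.

Extend $u$ and its input by zero to $t>0$. Let $v$ be given by Proposition 1 for $(h_0,h_1)=(h,0)$, the data $a$ and $Q$, and $D\equiv1$. We will apply Lemma 4 to $u-v$.

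If $w(0^+,\cdot)\equiv0$, extend $w$ and its input in the same way. After the change $(t,x,\gamma)\mapsto(-t,1-x,-\gamma)$, Proposition 1 applies with $(h_0,h_1)=(0,h^*)$, background $a^*$, infinite power bound, $D=d$, and the reflected cutoffs. It gives a comparison solution $v^*$ for $w$. In the original time, the main term of its output phase is $(\omega+\gamma\ell)\Gamma$, up to sign.

**Step 3: an averaged count.** Let $E$ be $Z$ or $\Sigma$, restricted to $(t_0,0)$, with $0$ adjoined. A *gap* is an interval $(s,s')$ between consecutive points of $E$. A gap of $\Sigma$ carries the sign of $z$. Define

$$L=\begin{cases}2\pi&\text{for a gap of }Z,\\ \pi(d(s)+d(s'))&\text{for a positive gap of }\Sigma,\\ 2\pi-\pi(d(s)+d(s'))&\text{for a negative gap of }\Sigma,\end{cases}$$

and, with $\Delta$ the increment across a gap,

$$\mathcal N_E(\Omega)=\sum_{\rm gaps}\min(\Omega\,\Delta\Gamma,L).$$

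The total length of the gaps with $\Omega\,\Delta\Gamma\le4\pi$ tends to $0$ as $\Omega\to\infty$. Thus

$$\mathcal N_E(\Omega+O(1))-\mathcal N_E(\Omega)\to0.\tag{15}$$

Given a phase $\Phi$ with $\Phi'\sim\varphi'$ and a function $D$ with values in $[0,1]$, divide $(\min E,0)$ into *positive intervals* $|\Phi+\alpha-2\pi j|\le\pi D$ and the complementary *negative intervals*. Some may be single points. For $E=\Sigma$ we take $D=d$. For $E=Z$ we take either $D\equiv1$, with all gaps declared positive, or $D\equiv0$, with all gaps declared negative.

Call an interval *silent* if it lies inside a gap of its own sign. The mean over $\alpha$ of the number of silent intervals in a gap is $(\Delta\Phi-L)^+/2\pi$. The total number of intervals is the increment of $\Phi$ divided by $\pi$, up to $C_0$. Since $E$ is countable,

$$\operatorname{mean}_\alpha\big(\#\text{intervals}-2\,\#\text{silent}\big)=\frac1\pi\sum_{\rm gaps}\min(\Delta\Phi,L)\quad\text{up to }C_0.\tag{16}$$

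This remains true for large $\omega$ if the endpoints of the intervals move by at most $\delta'$ in phase. Indeed, $(-1/\omega,0)$ meets at most $C_0$ intervals. Every gap starting before $-1/\omega$ has $L\ge c\omega^{-\nu}$. So only $O(\omega^{\nu+1})$ of these gaps are affected, each by $O(\delta')$.

**Step 4: sign changes of the inputs.** We claim that the input of $u-v$ satisfies

$$\pi\operatorname{mean}_\alpha S(\text{input})\le\mathcal N_\Sigma(\omega)+\omega\Gamma(t_1)+C_0.\tag{17}$$

Outside $|t|\le1/\omega$, the corrections $\pi_j$ are much smaller than the pulses and pauses they modify. The exceptional interval contributes at most $C_0$.

On $(t_0,\min E)$, the control $q$ is constantly $0$ or $Q$, while $0\le a+f\le Q$. So the input $q-a-f$ has one sign.

On $(\min E,0)$, the input is nonpositive on on-intervals, nonnegative on off-intervals, and zero on silent intervals. Two silent intervals are never adjacent. Each therefore removes two sign changes, except at the ends, and (16) applies with $\Phi=\varphi$.

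On $(0,t_1)$, the input is $-f$. We show that it has two sign changes per period, up to $C_0$ in total. We may assume $0<a<Q$ there. To arrange this, replace $(d,\alpha)$ by $(d\pm1,\alpha+\pi)$ if $Q<\infty$, or $f$ by $-f$ if $Q=\infty$. Since $g\le\min(a,Q-a)$, the input $f$ has the sign of the corrected $\Pi$ wherever $\chi\ge2/5$.

Where $\chi<1/2$, the density of $f$ is a positive multiple of $\cos(\varphi+\alpha)+c(t)$. Between jumps, $c$ is bounded in $C^2$. It is at least $-o(1)$ on on-intervals and at most $o(1)$ on off-intervals, and it jumps upward on entering an on-interval.

If $Q<\infty$, this expression is positive near the maxima of the cosine, negative near its minima, and strictly monotone in between. If $Q=\infty$, the only difference occurs near the maxima. There the expression is strictly concave and exceeds its value at the node by at most $O(\omega^{-2})$. The positive part of $f$ in a period is then carried by a single interval containing the node, unless $\chi(s_j)=1/3+O(\omega^{-2})$. At most one node is exceptional.

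This proves (17). The same proof gives (17) for $w-v^*$, with $\mathcal N_Z$ in place of $\mathcal N_\Sigma$.

**Step 5: sign changes of the outputs.** Use the intervals of Step 3 for the output phase $\psi$. Shrink each by $\delta'$ in phase at both ends, or to its centre if it is too short. By Proposition 1(b), the comparison output is strictly positive on the positive intervals and strictly negative on the negative ones.

Unless such an interval is silent, it contains a point where the output of the difference has the opposite strict sign. Deleting a term from an alternating sequence removes at most two sign changes, so (16) gives a lower bound on $(\min E,0)$. On $(0,t_1)$, the points where $\psi+\alpha\in\pi\mathbb Z$ give alternating signs.

Replacing $\psi$ by its main term changes the sum in (16) by at most $\nu\pi+o(1)$, because $\psi_2$ matters only on gaps of length $O(1/\omega)$. Therefore

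$$
\begin{aligned}
\pi\operatorname{mean}_\alpha S\big((u-v)(\cdot,0)\big)&\ge\mathcal N_Z(\omega-\gamma\ell)+(\omega-\gamma\ell)\Gamma(t_1)-C_0,\\
\pi\operatorname{mean}_\alpha S\big((w-v^*)(\cdot,1)\big)&\ge\mathcal N_\Sigma(\omega+\gamma\ell)+(\omega+\gamma\ell)\Gamma(t_1)-C_0.
\end{aligned}\tag{18}
$$

**Step 6: the two ends of the time interval.** By (8), $v(t_0,\cdot)\to0$ in $C^1$. Hence $S((u-v)(t_0,\cdot))\le n_u(t_0)+2$.

The initial value of $v^*$, taken at $t_1$, tends to zero, and its input has a primitive of size $O(1/\omega)$. So $v^*(t_0,x)\to0$ for $0<x<1$, uniformly in $\alpha$. Hence $S((w-v^*)(t_0,\cdot))\ge n_w(t_0)$.

At $t_1$, (8) applies to both comparison solutions, with $\operatorname{Re}(1+e^{-2\bar rx})>3/4$ and $V_x/V=\bar r(\tanh\bar rx+o(1))$. Thus $\arg V$ is increasing for $x\ge2/\ell$, and varies by at most $C_0$ before that. Its total increment and its total variation both equal $\ell(1+\gamma\Gamma(t_1))$, up to $C_0$.

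Also $|V|\ge e^{-1.002\ell}$, which dominates negligible errors. The mean number of zeros of $\operatorname{Re}(e^{i\alpha}V)$ is the variation of $\arg V$ divided by $\pi$. We conclude that

$$
\begin{aligned}
\pi\operatorname{mean}_\alpha S(v(t_1,\cdot))&\ge\ell(1+\gamma\Gamma(t_1))-C_0,\\
\pi\operatorname{mean}_\alpha S(v^*(t_1,\cdot))&\le\ell(1+\gamma\Gamma(t_1))+C_0.
\end{aligned}
$$

**Step 7: conclusion.** Insert Steps 4–6 into Lemma 4 for $u-v$. The terms containing $\Gamma(t_1)$ cancel, and for all large $\omega$,

$$\mathcal N_Z(\omega-\gamma\ell)+\ell\le\mathcal N_\Sigma(\omega)+\pi n_u(t_0)+C_0.\tag{19}$$

Thus $\mathcal N_\Sigma$ is unbounded, and $\Sigma$ is infinite.

If $w(0^+,\cdot)\equiv0$, Lemma 4 for $w-v^*$ gives, for all large $\omega'$ and $\ell'=\sqrt{\omega'/2}$,

$$\mathcal N_\Sigma(\omega'+\gamma\ell')+\pi n_w(t_0)\le\mathcal N_Z(\omega')+\ell'+C_0.\tag{20}$$

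Choose $\omega'=\omega-\gamma\ell$. Then $\ell-\ell'\to\gamma/4$ and $\omega'+\gamma\ell'=\omega+O(1)$. Add (19) and (20), and let $\omega\to\infty$. By (15) and (14),

$$\frac\gamma4\le\pi\big(n_u(t_0)-n_w(t_0)\big)+C_0\le\pi n_u(t_-)+C_0.$$

The right-hand side does not depend on $\gamma$, which was arbitrary. This is a contradiction. $\square$

## 3.2 Proof of Theorem 1

**Existence and optimality conditions.** Let $Q>Q_{\min}$. By Lemma 1 and weak-\* compactness, (3) has a solution $q$. The problem is convex and strictly feasible. So there is a finite measure $\mu\ge0$, supported in $Z=\{\vartheta=\underline\theta\}$, such that $q$ minimizes $\int dq-\int\vartheta\,d\mu$ over $\mathcal U_Q$. Put

$$p(s,x)=\int_{(s,T]}G^{h^*}(t,0;s,x)\,\mu(dt),\qquad z=p(\cdot,1)-1.$$

Then $p\ge0$ solves the backward equation, with $-p_x+h^*p=\mu$ at $x=0$. Conditions (13) hold with $y=\vartheta-\underline\theta$. The function $p(\cdot,1)$ is the backward convolution of $G_1$ with $\mu-h^*p(\cdot,0)$. Hence $z$ is smooth and $z(T)=-1$.

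Fix a strictly feasible constant power $Q_1$. For $Q\ge Q_1$, comparison with it bounds the masses of $q$ and $\mu$ independently of $Q$. Thus $z$ is uniformly Lipschitz, and $Q\,|\{z>0\}|$ is bounded. It follows that

$$\max z\le C/Q.\tag{21}$$

**Reduction of the adjoint state to the top layer.** For $0<x<1$, set

$$w(t,x)=\frac{p(t,x)+\kappa p(t,2-x)}{1+\kappa}-1.$$

By the transmission condition, $w_x(t,1)=0$ and $w(t,1)=z(t)$. So $w$ solves the second line of (12), with $\mu/(1+\kappa)$ in place of $\mu$ and

$$(1+\kappa)a^*=h^*\big(1+\kappa-\kappa p(t,2)\big)-\kappa p_x(t,2).$$

In case (I), $a^*=h^*>0$. In case (II), $p(\cdot,2)$ and $p_x(\cdot,2)$ belong to $\mathcal G$, being responses at distance $1$ to the bounded datum $p(\cdot,1)$. By (21), they are at most $1+C/Q$ and $\beta(1+C/Q)$ respectively. Hence (2) gives $\inf a^*>0$ for large $Q$.

Suppose that $\Sigma=\{z=0\}$ accumulates at $t$. Then $t<T$ and $z$ is flat at $t$. The function $w(t^+,\cdot)$ is analytic and even about $x=1$, with $\partial_x^{2n}w(t,1)=(-1)^nz^{(n)}(t)$. Therefore

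$$w(t^+,\cdot)\equiv0.\tag{22}$$

If $Z$ missed an interval $(t,t+\tau)$, the boundary condition $-w_x+h^*w=-a^*$ would extend by continuity to $t^+$, contradicting (22). So every accumulation point of $\Sigma$ is one of $Z$.

**Reduction of the state to the top layer.** Suppose that $Z$ is infinite, and let $t_*>0$ be its first accumulation point. Both $Z$ and $\Sigma$ are locally finite in $[0,t_*)$. From now on the weather is continued analytically from the left of $t_*$.

Let $\theta^0$ be the series (6) with data $(\underline\theta,F(t,\underline\theta))$, and put $u=\theta-\theta^0$. Then $u_x=hu$ at $x=0$, where

$$h=f_2+\sigma\varepsilon(\vartheta+\underline\theta)(\vartheta^2+\underline\theta^2).$$

By Lemma 2, $h,h^*,a^*\in\mathcal G$ near $t_*$.

In case (I), $u_x(t,1)=q-a$, where $a=\theta^0_x(\cdot,1)$ is analytic. In case (II), the odd part $o(t,x)=\theta(t,1+x)-\theta(t,1-x)$ solves the heat equation on $(0,1)$, vanishes at $x=0$, and has bounded values at $x=1$. Hence $o_x(\cdot,0)\in\mathcal G$ for $t>0$. The jump condition at the heater gives

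$$u_x(t,1^-)=\frac q{1+\kappa}-a,\qquad a=\theta_x^0(t,1^-)-\frac\kappa{1+\kappa}o_x(t,0).$$

The mass of $q$ is bounded, and $t_*$ is bounded away from $0$, uniformly in $Q$. So $a(t_*)<Q/(1+\kappa)$ for large $Q$. This and the positivity of $a^*$ determine $Q_0$ in case (II).

By Lemma 3, the Cauchy data $(y,hy)$ of $u$ are flat at $t_*$. By Holmgren's theorem, $u$ equals the series (6) near $x=0$. Analyticity in $x$ then gives $u(t_*,\cdot)=0$ on $(0,1)$.

**Nondegeneracy of $a$.** In case (I), suppose that $a\le0$, or that $a\ge Q$, on an interval to the left of $t_*$. Lemma 5 gives $y\equiv0$ there, contradicting the choice of $t_*$. By analyticity, $a$ therefore satisfies the assumptions of Theorem 2.

In case (II), suppose that $a$ is flat at $t_*$. Continue $\theta^0$ through all layers by (6) and the transmission conditions, with no source. The odd part of $u$ about $x=1$ has slope $-(1+\kappa)a/\kappa$. So it vanishes at $t_*$, and $u(t_*,\cdot)=0$ in the second layer.

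At each deeper interface, the odd part and the $k$-weighted even part of $u$ extend analytically by reflection. Vanishing on one side thus implies vanishing on the other, and $u(t_*,\cdot)=0$ on $(0,H)$.

It follows that the analytic function $\theta^0_x(\cdot,H)$ is flat at $t_*$, hence zero. Lemma 5 with $H'=H$ and $f=q$ now gives a contradiction. So $a$ is not flat. Lemma 5 with $H'=1$ shows that $a>0$ just before $t_*$.

**Finiteness.** Theorem 2 applies at $t_*$, after dividing $q$, $\mu$ and $Q$ by $1+\kappa$. It says that $\Sigma$ accumulates at $t_*$ and that $w(t_*^+,\cdot)\not\equiv0$. This contradicts (22). Hence $Z$ is finite, and so is $\Sigma$. The description of $q$ follows from (13).

**Uniqueness.** The midpoint $\bar q$ of two solutions $q_1,q_2$ is a solution. If $Q<\infty$, all three are two-valued, so $q_1=q_2$.

Let $Q=\infty$. If $\bar q$ has no contact time, then $z\equiv-1$ and $\bar q=0$. Otherwise let $\bar t$ be its last contact time. The source (5) must vanish on $[0,\bar t]$, so $\vartheta_1=\vartheta_2$ there. By (4), $G_1*(q_1-q_2)=0$ on $[0,\bar t]$. Since both controls are finite sums of atoms, they agree on $[0,\bar t)$. On $[\bar t,T]$ we have $z=-1$, so both vanish. $\square$

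**Corollary 1.** *Under the assumptions of Theorem 1, let $q_\infty$ be the solution for $Q=\infty$. Every minimizing sequence for that problem converges weakly-\* to $q_\infty$. If $q_\infty\ne0$, no such sequence is bounded in $L^r(0,T)$ for any $r>1$. The bang-bang solutions converge to $q_\infty$ as $Q\to\infty$.*

*Proof.* The first two claims follow from compactness, uniqueness and the atomic form of $q_\infty$. For the last, mix $q_\infty$ with a small proportion of a strictly feasible control, and mollify. By Lemma 1 this gives bounded feasible controls whose energies approach the minimum. $\square$

# 4 Smooth weather

Piecewise analyticity cannot be replaced by smoothness.

**Proposition 2.** *In case (I), fix positive constants $\varepsilon,f_2$ and take $T$ large. Every nonnegative measure $q$ of small mass supported in $[1,3]$ solves (3), with $Q=\infty$, for some positive $f_1\in C^\infty[0,T]$ and some constant $\theta_0$. The contact set is $[1,T]$.*

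*Proof.* Put $\bar h=f_2+4\sigma\varepsilon\underline\theta^3$. Solve the backward heat equation with $w(T)=-1$, $w_x=\bar hw$ at $x=0$, and $w_x=0$ at $x=1$. The trace $w(\cdot,1)$ is negative. It is analytic near $[1,5]$, with bounds that are exponentially small in $T$.

Multiply this trace by a Gevrey cutoff of order $3/2$, with values in $[0,1]$, equal to $0$ for $t\le3$ and to $1$ for $t\ge4$. Redefine $w$ on $[1,4]$ by the backward version of (6) from $x=1$. For large $T$, the density $\mu=\bar h+(\bar hw-w_x)(\cdot,0)$ is positive on $[1,T]$.

Choose a smooth $\vartheta$ that is constant near $0$, exceeds $\underline\theta$ on $[0,1)$, and equals $\underline\theta$ afterwards. Set $\mu=0$ on $[0,1)$ and continue $p=1+w$ backward as the adjoint state. Then $p(\cdot,1)\le1$, with equality on $[1,3]$.

Let $\theta$ have Dirichlet value $\vartheta$, initial value $\vartheta(0)$ and flux $q$ at $x=1$. Define

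$$f_1=\sigma\varepsilon\vartheta^4+f_2\vartheta-\theta_x(\cdot,0).$$

This function is smooth, and it is positive if $q$ and $\vartheta-\underline\theta$ are small. For any feasible $q'$, concavity gives

$$0\le\int(\vartheta'-\vartheta)\,d\mu\le\int p(\cdot,1)\,d(q'-q)\le\int dq'-\int dq.\qquad\square$$

# 5 Conclusion

For piecewise analytic weather, in configurations (I) and (II), the least-energy strategy is a finite schedule of heating periods at full power, or of instantaneous pulses. Corollary 1 gives a one-dimensional explanation for the sparse, high-amplitude controls observed in [2]. Theorem 1 also shows that optimizing over finitely many switching times loses nothing.

Three questions remain open. The proof is by contradiction and gives no bound on the number of switchings. Over a layered ground, we do not know what happens without condition (2), or for power bounds close to $Q_{\min}$. Finally, zero counting is one-dimensional, so the advective model of [2] is not covered.
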